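# Approximability of Bayesian optimal experimental design for the one-dimensional Helmholtz equation under lattice assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Bayesian optimal experimental design becomes tractable once the parameter-to-observable map is cheap to evaluate. We consider the choice of $r$ measurements that maximize the expected information gain (EIG) for the one-dimensional Helmholtz equation, with a Gaussian prior and independent Gaussian noise. There are three regimes.

1. For a standard Matérn-type prior and one polynomially bounded wavenumber, a randomized polynomial-time algorithm attains the fraction $1-1/e$ of the optimal EIG, up to a small additive error.
2. For the same prior and a choice among large integer wavenumbers written in binary, lattice reduction gives approximation ratio $O(\sqrt r)$. The exponent $1/2$ is optimal if learning with errors (LWE) with subexponential modulus is hard.
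3. When the Gaussian prior is part of the input, no polynomial-time algorithm has ratio $r^{1-\varepsilon}$ if LWE with polynomial modulus is hard. This holds for one polynomially bounded wavenumber, even if an accurate neural network surrogate is supplied.

We also show that additive approximation of the EIG of a ReLU residual network is complete for statistical zero knowledge. All lower bounds concern worst-case instances.

## 1 Introduction

Measurements of a physical system are costly, so one would like to decide in advance which of them will say the most about its uncertain parameters. Bayesian optimal experimental design (OED) makes this decision by maximizing the expected information gain (EIG). For a model governed by a partial differential equation (PDE), three difficulties arise: each evaluation of the model needs a PDE solve, the EIG is a nested high-dimensional integral, and the set of designs is combinatorially large.

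The methods developed for these difficulties rely on (1) polynomial and neural network surrogates [1–3], (2) Laplace and low-rank approximations [4], (3) learned approximations of densities [5, 6], and (4) bounds from logarithmic Sobolev inequalities [7, 8]. The combinatorial difficulty appears to be the mildest. Exact maximization is NP-hard [9], but with independent noise the EIG is submodular. A greedy algorithm with access to its values therefore attains the fraction $1-1/e$ of the optimum [10, 11].

Wu, O'Leary-Roseberry, Chen and Ghattas [1] combine such a greedy algorithm with a projected residual network, and apply it to inverse scattering. They bound the error of the EIG by that of the network, and their optimization needs no PDE solves. The nested integral is still estimated by Monte Carlo, whose cost can be exponential in the information gained. This leaves open whether any efficient algorithm can turn an accurate surrogate into a good design.

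Here we answer this question for the one-dimensional Helmholtz equation, subject to the learning with errors (LWE) assumptions of Section 2.4. With a budget of $r$ measurements, the ratios achievable in polynomial time are as follows.

| Problem | Achievable ratio | Impossible ratio |
|---|---|---|
| Sensor placement, fixed Matérn-type prior, polynomial wavenumber | $e/(e-1)$, with additive error (Theorem 1) | not studied |
| Selection of large integer wavenumbers in binary, same prior | $O(\sqrt r)$ (Theorem 2) | $r^{1/2-\varepsilon}$, under LWE with subexponential modulus (Theorem 3) |
| Sensor placement, prior given as input, polynomial wavenumber, bounded surrogate supplied | $r$, with additive error, by the best single sensor | $r^{1-\varepsilon}$, under LWE with polynomial modulus (Theorem 5) |

The lower bounds apply to all polynomial-time algorithms, including those that use derivatives or inspect the weights of the surrogate. Two observations lead to them. At high frequency, the EIG of a set of wavenumbers is governed by the small integer relations among them. In addition, multiple scattering in a weak layered medium can reproduce any network of the form $\exp(i\sum_l c_l\sin(\cdot))$ at polynomial cost (Theorem 4).

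The closest earlier results concern discrete entropy. Approximating the output entropy of a circuit is complete for statistical zero knowledge (SZK) [12], and the problem for cubic maps over $\mathbb F_2$ is complete for the logarithmic-space subclass $\mathrm{SZK}_L$ [13]. Theorem 6 transfers these results to OED. The low-information matrices in our reductions are the lossy LWE matrices of cryptography [14, 15]. The link between entropy and the absence of integer relations goes back to Pisier [16], and Gaussian entropy modulo a lattice was used in [17]. Computing with commutators is an idea of Barrington [18], which we combine with the coupled-wave description of gratings [19]. To our knowledge, the two matching thresholds and the realization theorem are new.

Section 2 defines the problems and collects basic estimates. Section 3 presents the algorithms, Section 4 proves the hardness results, and Section 5 concludes.

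## 2 Problem setup

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Bayesian inverse problem

For a wavenumber $k\ge1$ and a piecewise $C^1$ parameter field $m$, let $u=u(\cdot;k)$ solve

$$
\begin{aligned}
-u''-k^2e^{2m}u&=0\quad\text{in }(0,1),\\
u'(0)+ike^{m(0)}u(0)&=2ike^{m(0)},\\
u'(1)-ike^{m(1)}u(1)&=0 .
\end{aligned}\tag{1}
$$

This describes a unit wave entering a layered medium from the left. Write $\mathrm{TV}(m)$ for the total variation of $m$, and set

$$A=e^{(m(0)-m(1))/2},\qquad T(x)=\int_0^xe^{m},\qquad T=T(1).$$

**Lemma 1.** Problem (1) has a unique solution, with $|u(1)|\le A$ and $|u(x)|^2\le2e^{3\mathrm{TV}(m)}$. For every solution of the differential equation, the energy $\mathcal E=|u|^2+k^{-2}e^{-2m}|u'|^2$ varies by at most the factor $e^{2\mathrm{TV}(m)}$.

*Proof.* The flux $\operatorname{Im}(\bar uu')$ is constant, so $e^{m(1)}|u(1)|^2=e^{m(0)}(1-|1-u(0)|^2)$. For homogeneous boundary data the right side is $-e^{m(0)}|u(0)|^2$, which gives uniqueness and hence existence. We also have $|d\log\mathcal E|\le2|dm|$, including across jumps, and $\mathcal E(1)=2|u(1)|^2$. ∎

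Our reference prior is $\mu_0=\mathcal N(0,(I-\partial_x^2)^{-2})$ with Neumann conditions, the type used in [1]. Its Green's function representation, in terms of a Brownian motion $B$, is

$$
m(x)=\frac{\cosh(1-x)\,(\beta_1(0)-\beta_1(x))+\cosh(x)\,\beta_2(x)}{\sinh1},\tag{2}
$$

where $\beta_1(x)=\int_x^1\cosh y\,dB_y$ and $\beta_2(x)=\int_x^1\cosh(1-y)\,dB_y$. The $dB$ terms cancel on differentiating (2), so $m\in C^{1,1/3}$ almost surely. By Fernique's theorem its norm in that space has Gaussian tails.

There are $d$ candidate measurements

$$y_j=F_j(m)+Z_j,\qquad F_j(m)=u(x_j;k_j)\in\mathbb C\simeq\mathbb R^2,$$

with independent noise $Z_j\sim\mathcal N(0,I_2)$.

### 2.2 Expected information gain

For a square-integrable random vector $X$ and an independent standard Gaussian $Z$, let $\mathcal I(X)=I(X;X+Z)$ denote the mutual information. The EIG of a design $S\subset\{1,\dots,d\}$ is

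$$\Psi(S)=I(m;y_S)=\mathcal I(F_S(m)).$$

We use the standard facts that $\mathcal I(X)\le\frac12\mathbb E|X|^2$, that $\mathcal I(X)\le H(X)$ for discrete $X$, and that $t\mapsto\mathcal I(\sqrt t\,X)$ is concave [20]. Part (b) below is the classical cutoff rate bound [21].

**Lemma 2.**

(a) For any coupling of $X$ and $X'$,
$$\big|\sqrt{\mathcal I(X)}-\sqrt{\mathcal I(X')}\big|\le\big(\tfrac12\mathbb E|X-X'|^2\big)^{1/2}.$$

(b) If $X'$ is an independent copy of $X$, then $\mathcal I(X)\ge-\log\mathbb E\,e^{-|X-X'|^2/8}$.

(c) Let $X_j=A\,e^{2\pi i\langle c_j,\theta\rangle}$ for $j\le r$, where $c_j\in\mathbb Z^D$, $\|c_j\|_1\le M$ and $D,M\ge1$. If $(A,\theta)$ has any law with $\mathbb EA^2\le C$, then $\mathcal I(X)\le CD\log(2rM)$.

*Proof.* (a) For $0<t<1$, the observation $X+Z$ is the sum of $X'+\sqrt t\,Z'$ and $X-X'+\sqrt{1-t}\,Z''$, with independent noises. Data processing, subadditivity and concavity give

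$$\mathcal I(X)\le\frac{\mathcal I(X')}{t}+\frac{\mathbb E|X-X'|^2}{2(1-t)}.$$

Minimize over $t$, and then exchange $X$ and $X'$.

(b) Let $p(y|x)$ be the likelihood, $Y=X+Z$, and $s(y)=\mathbb E\sqrt{p(y|X)}$. The relative entropy from the posterior to the prior tilted by $\sqrt{p(Y|\cdot)}$ is nonnegative. With Jensen's inequality this gives

$$\mathcal I(X)\ge\mathbb E\log\frac{\sqrt{p(Y|X)}}{s(Y)}\ge-\log\int s^2=-\log\mathbb E\,e^{-|X-X'|^2/8}.$$

(c) Round $\theta$ modulo $1$ to a grid of mesh $1/Q$, where $Q=\lceil7rM\rceil$. This changes $X$ by at most $\mathbb EA^2$ in mean square. The rounded $\theta$ has entropy at most $D\log Q$. Conditionally on it only the scalar $A$ is unknown, which contributes at most $\frac12\log(1+r\,\mathbb EA^2)$. Now apply (a). ∎

For unit phasors with phase difference $t$, the factor appearing in (b) is $e^{-(1-\cos t)/4}$. By convexity of the exponential,

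$$
e^{-(1-\cos t)/4}\le\kappa\,\big(1+\tanh(\tfrac14)\cos t\big),\qquad\kappa=\tfrac12(1+e^{-1/2})<e^{-0.21}.\tag{3}
$$

### 2.3 Optimal experimental design

For a budget $r\le d$, let $\mathrm{OPT}=\max_{|S|\le r}\Psi(S)$. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns a set $S$ with $|S|\le r$ and $\Psi(S)\ge\mathrm{OPT}/\rho$. We study two problems.

* **Sensor placement.** All $k_j$ equal one integer $k$, and the locations $x_j$ are rational. Running time may be polynomial in $k$.
* **Frequency selection.** The prior is $\mu_0$, all $x_j$ equal $1$, and the $k_j\ge r^2$ are integers. Running time must be polynomial in the binary length of the list $(k_j)$.

The function $\Psi$ is monotone and submodular [11]. In particular, the best single measurement has EIG at least $\mathrm{OPT}/r$. If values of $\Psi$ are available within $\delta$, the greedy analysis of [10] gives a design with

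$$\Psi(S)\ge(1-1/e)\,\mathrm{OPT}-2r\delta.\tag{4}$$

### 2.4 Lattice assumption

Let $q=q(n)$ be an efficiently computable power of two. Let $\chi$ be the law of $\mathcal N(0,n)$ rounded to the nearest integer.

**Assumption LWE$[q]$.** Let $N$ be polynomially bounded in $n$. Take $G\in\mathbb Z_q^{n\times N}$ uniform, and row vectors $s\sim\chi^n$ and $e\sim\chi^N$. No randomized polynomial-time algorithm distinguishes $(G,\ sG+e\bmod q)$ from a uniform pair with inverse-polynomial advantage for all large $n$.

This is the usual short-secret form of LWE. It follows from the quantum worst-case hardness of approximating shortest vector problems within a factor $q\cdot\mathrm{poly}(n)$ [22–24]. We use it for polynomial $q$ and for $q=2^{\lceil n^{1-\varepsilon}\rceil}$.

Both reductions use the following *planted matrix*. Let $r\ge n$ be polynomially bounded and let $d=r^3$. Draw one matrix $G$, and draw rows

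$$a_j=s_jG+e_j\bmod q,\qquad j\le d,\tag{5}$$

with independent $s_j,e_j$. Then choose a uniformly random set $S_0$ of $r$ indices and replace its rows by independent uniform rows. Residues are represented in $\{0,\dots,q-1\}$. By a union bound, with probability $1-o(1)$,

$$\|s_j\|_\infty,\ \|e_j\|_\infty\le r\quad\text{for all }j.\tag{6}$$

**Lemma 3.** Under LWE$[q]$, no polynomial-time algorithm that is given the planted matrix returns, with probability at least $1/3$ for all large $n$, a set of at most $r$ indices that meets $S_0$.

*Proof.* Replacing the rows (5) by uniform rows, one at a time, shows that they are jointly indistinguishable from uniform. Given either kind of matrix, a distinguisher can plant $S_0$ itself and run the algorithm. In the uniform case $S_0$ is independent of the algorithm's input, so it is met with probability at most $r^2/d=1/r$. ∎

## 3 Computational methods

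### 3.1 Greedy algorithm with a finite-state surrogate

Under $\mu_0$, the medium and the wave can be generated in one sweep with a bounded number of registers. Dynamic programming can then replace the inner Monte Carlo loop.

**Theorem 1.** For sensor placement with prior $\mu_0$, a randomized algorithm returns, with probability at least $2/3$, a design with $\Psi(S)\ge(1-1/e)\mathrm{OPT}-\delta$. Its running time is polynomial in the input length, $k$ and $1/\delta$.

*Proof.* By (4), it suffices to estimate $\Psi(S)$ to inverse-polynomial accuracy with high probability. Let $v$ solve the differential equation with $v(1)=1$ and $v'(1)=ike^{m(1)}$. Then $u=\tau v$, where

$$\tau=\frac{2}{v(0)+v'(0)/(ike^{m(0)})},\qquad|\tau|\le A.\tag{7}$$

*The surrogate.* Divide $[0,1]$ into $P$ equal cells. We define a machine that reads the $P$ increments of $B$ from right to left. Every real number it reads or stores is rounded to a multiple of $P^{-2}$ and clipped to $[-P,P]$. It stores a guess of $(\beta_1(0),\tau)$ and registers for $(\beta_1,\beta_2,v,v'/k)$.

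In each cell it computes $m$ from (2) and advances $(v,v'/k)$ with $m$ frozen at that value. It updates $\beta_1,\beta_2$ by Riemann sums. At the grid point nearest to $x_j$ it emits $X_j=\tau v$. It accepts if the final register $\beta_1$ and the rounded value of (7) reproduce the guess, taking that value to be $0$ if the denominator vanishes.

The final $\beta_1$ does not depend on the guess, and the computed value of (7) depends only on its first component. Hence every input has exactly one accepted guess. This defines a random vector $X$.

*Its error.* Put $\Theta=C\exp(C\|m\|_{C^1})$. By Lemma 1, the exact propagator of $(v,v'/k)$ between any two points has norm at most $\Theta$. The Riemann sum errors are martingales of variance $O(P^{-2})$, and the accumulated rounding errors are $O(P^{-1})$. Thus, outside an event of probability $Ce^{-c\log^2P}$, the frozen coefficient is within $P^{-1/2}$ of $m$, and $\Theta\le P^{1/40}$.

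Take $P\ge Ck^8$. Each frozen one-cell propagator then differs from the exact one by at most $C\Theta kP^{-3/2}$. Telescoping shows inductively that the computed wave state has norm at most $C\Theta$ and error at most $C\Theta^3kP^{-1/2}$. The denominator in (7) has modulus at least $2/\Theta$, so

$$|X_j-F_j|\le C\Theta^8kP^{-1/2}\le CkP^{-1/4}.$$

On the exceptional event we use $|X_j|\le2P^2$ and the fourth moment bound that Lemma 1 gives for $F_j$. Therefore $\mathbb E|X_j-F_j|^2\le Ck^2P^{-1/2}$. Since $\Psi(S)\le Cr$, Lemma 2(a) yields

$$|\Psi(S)-\mathcal I(X_S)|\le CrkP^{-1/4}.$$

*Its EIG.* The density $\pi(y)$ of $Y=X_S+Z$ is a sum over guesses and accepting paths. Each term is a product of input probabilities and Gaussian emission factors. There are $P^{O(1)}$ states and input symbols, so the forward recursion for hidden Markov models evaluates $\pi(y)$ in polynomial time. All terms are nonnegative, so polynomially many bits give the required relative accuracy.

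Finally, $\mathcal I(X_S)=-\mathbb E\log\pi(Y)-|S|\log(2\pi e)$, and $0\le-\log\pi(Y)\le C(|Y|^2+rP^4)$. A median of polynomially many sample means therefore estimates it to the required accuracy. ∎

### 3.2 High-frequency approximation

The following averaging estimate is used here and in Section 4.2.

**Lemma 4.** Let $W'=EW$ on $[0,1]$ with $W(0)=I$. Suppose that $\|E(x)\|\le K$ and $\|\int_0^xE\|\le\eta$ for all $x$, where $K\ge1$ and $\eta K\le1/4$. Then $\|W(x)-I\|\le4\eta K$.

*Proof.* With $V(x)=\int_0^xE$, integration by parts gives $W(x)-I=V(x)W(x)-\int_0^xVEW$. Hence $\omega=\sup\|W-I\|$ satisfies $\omega\le2\eta K(1+\omega)$. ∎

A list of integers is *dissociated* if no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes.

**Lemma 5.** In frequency selection with $r\ge C$, every design $S$ with $|S|\le r$ satisfies $\Psi(S)\le Cr$. Moreover:

(a) If its wavenumbers are dissociated, then $\Psi(S)\ge c|S|$.

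(b) If each of its wavenumbers is an integer combination of the same $D\ge1$ integers, with coefficient vector of $\ell^1$ norm at most $M$, then $\Psi(S)\le CD\log(2rM)$.

*Proof.* The first bound follows from $|u(1)|\le A$. For the others, write

$$u=e^{-m/2}\big(\psi_+e^{ikT(x)}+\psi_-e^{-ikT(x)}\big),\qquad u'=ike^{m/2}\big(\psi_+e^{ikT(x)}-\psi_-e^{-ikT(x)}\big).$$

Then (1) becomes

$$\psi_\pm'=\tfrac12m'e^{\mp2ikT(x)}\psi_\mp,\qquad\psi_+(0)=e^{m(0)/2},\qquad\psi_-(1)=0.$$

Let $\Theta$ denote any quantity bounded by $C\exp(C\|m\|_{C^{1,1/3}})$. In the variable $t=T(x)$, the function $m'e^{-m}$ has $C^{1/3}$ norm at most $\Theta$. Shifting $t$ by the half period $\pi/(2k)$ gives

$$\Big|\int_0^xm'(y)\,e^{\pm2ikT(y)}dy\Big|\le\Theta k^{-1/3}.$$

If $\Theta k^{-1/3}$ is small, Lemma 4 shows that $|u(1;k)-Ae^{ikT}|\le\Theta k^{-1/3}$. Otherwise the same bound follows from $|u(1)|\le A$. Setting $X_j=Ae^{ik_jT}$ and using $k_j\ge r^2$, we obtain

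$$\mathbb E|F_S-X_S|^2\le Cr^{-1/3}.$$

By Lemma 2(a), it suffices to prove (a) and (b) for $\mathcal I(X_S)$. Part (b) is then Lemma 2(c).

For (a), let $g_0=\int_0^1m$. This is a standard Gaussian variable independent of $m-g_0$. Condition on $m-g_0$, which fixes $A$ and can only decrease the information on average. We have $T=e^{g_0}T_1$, with $T_1=\int e^{m-g_0}\ge1$ by Jensen's inequality. The conditional density of $T$ is thus unimodal and bounded by an absolute constant.

It follows that $T$ modulo $2\pi$ has density at most a constant $C_0$ times the uniform density. The same holds for $T-T'$, where $T'$ is a conditionally independent copy. On the event $A\ge1$, which has probability $1/2$, inequality (3) gives

$$\mathbb E\big[e^{-|X_S-X_S'|^2/8}\,\big|\,m-g_0\big]\le C_0\kappa^{|S|}\int_0^{2\pi}\prod_{j\in S}\big(1+\tanh(\tfrac14)\cos k_jt\big)\frac{dt}{2\pi}=C_0\kappa^{|S|}.$$

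The last equality holds by dissociation. For nonempty $S$ the left side is also at most $1-c$, because a single phase $k_j(T-T')$ has bounded density modulo $2\pi$. Lemma 2(b) now gives

$$\mathcal I(X_S)\ge\tfrac12\max\{c,\ |S|/5-\log C_0\}\ge c'|S|.\qquad∎$$

### 3.3 Greedy algorithm with lattice reduction

Lemma 5 suggests adding a wavenumber whenever one can certify that the design remains dissociated. Babai's polynomial-time algorithm [25] provides such a certificate. In a coset of a sublattice of $\mathbb Z^t$, it finds a vector at most $2^{t/2}$ times as long as the shortest.

**Algorithm 1.** Start from $S=\{1\}$. For $j=2,\dots,d$, while $t=|S|<r$:

1. Compute the lattice coset $\Lambda=\{z\in\mathbb Z^S:\sum_{i\in S}z_ik_i=k_j\}$.
2. If $\Lambda$ is empty, add $j$ to $S$.
3. Otherwise find $z\in\Lambda$ by Babai's algorithm, and add $j$ to $S$ if $|z|>2^{t/2}\sqrt t$.

**Theorem 2.** For frequency selection with $r\ge C$, Algorithm 1 runs in deterministic polynomial time and returns a design with $\Psi(S)\ge c\,\mathrm{OPT}/\sqrt r$.

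*Proof.* The coset in step 1 is computed by the Hermite normal form. When $j$ is added, $\Lambda$ contains no vector of length at most $\sqrt t$, and so none with entries in $\{0,\pm1\}$. Hence the output is dissociated. If its size is $t$, then $\Psi(S)\ge ct$ by Lemma 5(a).

If $t\ge\sqrt r$, the claim follows from $\mathrm{OPT}\le Cr$. Otherwise every candidate was examined. Each is then an integer combination of the $t$ selected wavenumbers, with coefficient vector of $\ell^1$ norm at most $2^{t/2}t$. Lemma 5(b), applied to an optimal design, gives

$$\mathrm{OPT}\le Ct(t+\log r)\le Ct\sqrt r.\qquad∎$$

## 4 Hardness results

### 4.1 Frequency selection

In the next theorem the equation, prior, receiver and noise level are all fixed. An instance consists only of a list of integers and a budget.

**Theorem 3.** Let $0<\varepsilon<1/2$ and assume LWE$[2^{\lceil n^{1-\varepsilon}\rceil}]$. No randomized polynomial-time algorithm for frequency selection has ratio $r^{1/2-\varepsilon}$, even if all wavenumbers lie in $[2^r,2^{r+1})$.

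*Proof.* Let $\ell=\lceil n^{1-\varepsilon}\rceil$, $q=2^\ell$, $N=n$ and $r=n\ell$. Read each row of the planted matrix as an integer in base $q$:

$$k_j=q^n+\sum_{i=0}^{n-1}a_{ji}q^i\in[2^r,2^{r+1}).$$

The wavenumbers indexed by $S_0$ are independent and uniform. Any fixed nontrivial relation among them with coefficients in $\{0,\pm1\}$ has probability at most $2^{-r}$. The first $\lfloor r/2\rfloor$ of them are therefore dissociated, except with probability $3^{r/2}2^{-r}=o(1)$. By Lemma 5(a), $\mathrm{OPT}\ge cr$.

For $j\notin S_0$ we have $a_j=s_jG+e_j-qz_j$ with $z_j\in\mathbb Z^n$. Under (6), $\|z_j\|_\infty\le Cr^2$. Thus $k_j$ is an integer combination of the $2n+1$ numbers

$$\sum_{i=0}^{n-1}G_{li}q^i\quad(1\le l\le n),\qquad1,q,\dots,q^n,$$

with coefficient vector of $\ell^1$ norm at most $Cr^3$. By Lemma 5(b), every design disjoint from $S_0$ has

$$\Psi(S)\le Cn\log r\le\frac{C\log r}{\ell}\,\mathrm{OPT}.$$

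Since $r^{1/2-\varepsilon}=o(\ell/\log r)$, an algorithm with the stated ratio meets $S_0$ with probability at least $2/3-o(1)$. This contradicts Lemma 3. ∎

### 4.2 Realization of networks by layered media

We now return to one polynomially bounded wavenumber, and let the prior vary. A *phase network of size $L$* is a map $\Phi:\mathbb R^N\to\mathbb R^d$ with $N,d\le L$, each of whose components is a sum of at most $L$ terms

$$\lambda\sin\alpha(g),\qquad\alpha(g)=\langle t,g\rangle+t_0,\qquad|\lambda|\le1,\quad\|t\|_1+|t_0|\le L,$$

with rational coefficients. The map $g\mapsto e^{i\Phi(g)}$ is a neural network with two hidden layers and sine activation.

**Theorem 4.** Given a phase network of size $L$ and $0<\delta<1/2$, one can construct, in time polynomial in its description, $L$ and $1/\delta$, an integer $k\le(L/\delta)^C$ and a Gaussian prior

$$m=m_{\rm pr}+\sum_{i=1}^Ng_i\phi_i+k^{-2}m_0\tag{8}$$

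such that the solution of (1) at the points $x_j=j/d$ satisfies

$$\sum_{j=1}^d\mathbb E\,\big|u(x_j)-e^{ikx_j}e^{i\Phi_j(g)}\big|^2\le\delta^2.$$

Here $g\sim\mathcal N(0,I_N)$ and $m_0\sim\mu_0$ are independent, and the $\phi_i$ are step functions. The mean $m_{\rm pr}$ is piecewise constant or sinusoidal.

The last term of (8) serves only to make the covariance strictly positive. The known factors $e^{ikx_j}$ do not affect the EIG.

*Proof.* **Step 1: coupled waves.** Write $u=\psi_+e^{ikx}+\psi_-e^{-ikx}$ and $u'=ik(\psi_+e^{ikx}-\psi_-e^{-ikx})$. With $w=\frac k2(e^{2m}-1)$, the equation becomes

$$\psi'=H\psi,\qquad H=iw\begin{pmatrix}1&e^{-2ikx}\\-e^{2ikx}&-1\end{pmatrix}.$$

We take

$$m=k^{-1}\big(p(x)+2\gamma(x)\sin2kx\big)+k^{-2}m_0,$$

where $p$ and $\gamma$ are constant on each of $P$ equal cells. The function $p$ is affine in $g$, and $\gamma$ is deterministic. Replacing $w$ by $p+2\gamma\sin2kx$ and discarding oscillatory terms turns $H$ into

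$$\bar H=ip\,\sigma_3+\gamma\,\sigma_1,\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $U(x)$ be the propagator of $\bar H$. A cell with $(p,\gamma)=(P\alpha,0)$ has transfer matrix $R(\alpha)=e^{i\alpha\sigma_3}$. A cell with $(p,\gamma)=(0,P\rho)$ has transfer matrix $e^{\rho\sigma_1}$.

**Step 2: one term of the network.** Set

$$\Sigma_\alpha=R(\alpha/2)\,\sigma_1R(-\alpha/2)=\begin{pmatrix}0&e^{i\alpha}\\e^{-i\alpha}&0\end{pmatrix}.$$

Then $[\Sigma_\alpha,\sigma_1]=2i\sin\alpha\,\sigma_3$. For an integer $J\ge CL^2$, take $\rho=1/J$ and $\rho'=\lambda/(2J)$. Taylor expansion gives, uniformly in real $\alpha$,

$$e^{\rho\Sigma_\alpha}e^{\rho'\sigma_1}e^{-\rho\Sigma_\alpha}e^{-\rho'\sigma_1}=R\big(J^{-2}\lambda\sin\alpha\big)+O(J^{-3}).\tag{9}$$

The left side is the transfer matrix of a block of eight cells, whose coefficients are affine in $g$. We use $J^2$ copies of this block for the term $\lambda\sin\alpha(g)$.

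Between $x_{j-1}$ and $x_j$, place the blocks for the $2L$ terms of $\Phi_j-\Phi_{j-1}$, with $\Phi_0=0$ and zero terms added as needed. This uses $P=16dLJ^2$ cells. The matrices $R$ are unitary, so the total error from (9) is at most $(1+CJ^{-3})^{P/8}-1$. Consequently, for every $g$,

$$U(x_j)=R(\Phi_j(g))+O(L^2/J),\qquad\|U(x)\|=\|U(x)^{-1}\|\le C.\tag{10}$$

The two norms are equal because $U$ is a $2\times2$ matrix with determinant $1$.

**Step 3: the exact equation.** Put $K=LP^2$ and $k=JK^3$. Let $\Xi=\|g\|_\infty+\|m_0\|_{C^1}$, and suppose first that $\Xi\le P$. Then $|p|+2|\gamma|\le K$, and

$$w=p+2\gamma\sin2kx+O(K^2/k).$$

Thus, up to $O(K^2/k)$, the matrix $H-\bar H$ is a combination of $e^{\pm2ikx}$ and $e^{\pm4ikx}$ whose coefficients are constant on each cell and of size $O(K)$.

Write the exact propagator as $UW$. Then $W'=EW$ with $E=U^{-1}(H-\bar H)U$, and $\|E\|\le CK$. The derivatives of $U$ and $U^{-1}$ are $O(K)$, so integration by parts on each cell gives

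$$\Big\|\int_0^xE\Big\|\le\frac{C(PK+K^2)}{k}\le\frac{CK^2}{k}.$$

Lemma 4 yields $W=I+O(1/J)$. Hence the exact propagator also equals $R(\Phi_j)+O(L^2/J)$ at $x_j$.

The boundary conditions read

$$\psi_+(0)=1+O(K/k)\,(1+|\psi(0)|),\qquad\psi_-(1)=O(K/k)\,|\psi(1)|.$$

Since the propagator to $x_d=1$ is within $O(L^2/J)$ of a diagonal unitary matrix, they imply $\psi(0)=(1,0)^T+O(L^2/J)$. Therefore

$$u(x_j)=e^{ikx_j}e^{i\Phi_j(g)}+O(L^2/J).$$

**Step 4: the exceptional event.** For every realization, $\mathrm{TV}(m)\le C(P+\Xi)$. Also $\mathbb P(\Xi>t)\le CLe^{-ct^2}$. Lemma 1 gives

$$\mathbb E\big[(1+|u(x_j)|^2)\mathbf 1_{\Xi>P}\big]\le CLe^{CP-cP^2}\le J^{-2}.$$

The total squared error is thus at most $CL^5/J^2$. Choose $J=\lceil CL^3/\delta\rceil$. ∎

Phase networks can also read bits. The variables $\xi_i=\mathbf 1\{\sin g_i>0\}$ are independent uniform bits. Let $f_M$ be the Fejér mean of order $M$ of the square wave $\mathbf 1\{\sin t>0\}$. It takes values in $[0,1]$. The Fourier coefficients of the square wave are $O(1/l)$, and $g_i$ has bounded density modulo $2\pi$. Hence

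$$\mathbb E|f_M(g_i)-\xi_i|^2\le C/M.\tag{11}$$

Products of sines are sums of sines of affine functions. It follows that any polynomial in $\xi$ of degree at most three, with polynomially bounded coefficients, is approximated in $L^2$ to any inverse-polynomial accuracy by a phase network of polynomial size.

### 4.3 Sensor placement

**Theorem 5.** Assume LWE$[q]$ for every polynomially bounded $q$, and let $0<\varepsilon<1$. Consider sensor placement with priors of the form (8), with input length and wavenumber polynomial in $r$. Suppose that the input includes a surrogate $(e^{ikx_j}e^{i\Phi_j(g)})_{j\le d}$ with total root-mean-square error at most $1/r$. No randomized polynomial-time algorithm solves either of the following tasks with probability at least $2/3$ on all such instances:

(a) given that $\mathrm{OPT}\ge r/6$, find a design with $\Psi(S)\ge r^\varepsilon$;

(b) given a design of $r$ sensors, distinguish $\Psi(S)\ge r/6$ from $\Psi(S)\le r^\varepsilon$.

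In particular, no such algorithm has ratio $r^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

*Proof.* Let $r=N=\lceil n^{2/\varepsilon}\rceil$, and let $q$ be the power of two in $[r^3,2r^3)$. From the planted matrix define

$$X_j=\exp\big(2\pi i\langle a_j,\xi\rangle/q\big),\qquad j\le d=r^3.$$

By (11) and Theorem 4, we can construct in polynomial time a Helmholtz instance, together with its surrogate, such that

$$\sum_j\mathbb E|F_j-e^{ikx_j}X_j|^2\le1.$$

By Lemma 2(a), $|\sqrt{\Psi(S)}-\sqrt{\mathcal I(X_S)}|\le1$ for every design $S$.

*The planted design is informative.* If $\xi\ne\xi'$, then $\xi-\xi'$ has an entry $\pm1$. The residues $\langle a_j,\xi-\xi'\rangle$ for $j\in S_0$ are then independent and uniform. Averaging (3) over these rows and over independent $\xi,\xi'$ gives

$$\mathbb E\,e^{-|X_{S_0}-X'_{S_0}|^2/8}\le2^{-r}+\kappa^r\le2e^{-0.21r}.$$

By Markov's inequality and Lemma 2(b), $\mathcal I(X_{S_0})\ge r/5$ with probability $1-o(1)$ over the matrix. Hence $\mathrm{OPT}\ge\Psi(S_0)\ge r/6$ for large $n$.

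*Designs that avoid it are not.* Under (6), for $j\notin S_0$,

$$\langle a_j,\xi\rangle\equiv s_j(G\xi)+\langle e_j,\xi\rangle\pmod q,\qquad|\langle e_j,\xi\rangle|\le r^2.$$

If $|S|\le r$ and $S\cap S_0=\emptyset$, then $X_S$ lies within $2\pi r^{5/2}/q\le1$ of a function of $G\xi\bmod q$. That function takes at most $q^n$ values. Lemma 2(a) gives, for large $n$,

$$\Psi(S)\le\big(\sqrt{n\log q}+2\big)^2\le Cn\log r<r^\varepsilon.\tag{12}$$

An algorithm for (a) would therefore meet $S_0$ with probability at least $2/3-o(1)$, contrary to Lemma 3.

For (b), use a matrix with $r$ rows that are either all uniform or all of the form (5). The same two estimates apply to the design consisting of all $r$ sensors, so an algorithm for (b) distinguishes the two matrices. The statement on the ratio follows from (a) with $\varepsilon/2$ in place of $\varepsilon$. ∎

The reduction is quantitative. For any constant ratio $\rho$, estimate (12) already gives a sufficient gap with $r=\lceil C_\rho n\log n\rceil$. If LWE with the resulting polynomial modulus requires time $2^{\Omega(n)}$, then every constant-ratio algorithm requires time $2^{\Omega(r/\log r)}$, on instances whose optimal EIG is of order $r$. Under that stronger hypothesis, a cost nearly exponential in the information gained cannot be avoided.

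### 4.4 Complexity of EIG evaluation

The last result identifies the complexity of additive approximation. It also explains why Theorem 5 rests on a cryptographic assumption. We use two published results, with completeness understood under polynomial-time Turing reductions.

* Approximating the output entropy of a Boolean circuit on uniform input, within an additive constant, is complete for SZK [12].
* The same problem for cubic polynomial maps over $\mathbb F_2$ is complete for $\mathrm{SZK}_L$, which contains graph isomorphism and quadratic residuosity [13].

**Theorem 6.**

(a) Approximating $\Psi(S)$ within $1$ on the Helmholtz instances of Theorem 4 is hard for $\mathrm{SZK}_L$.

(b) Let the forward map be a ReLU residual network with rational weights, rank-one layers, and affine input and output maps. With standard Gaussian input and noise, approximating the EIG within $1$ is complete for SZK. The reduction to SZK also holds for the maps $e^{i\Phi}$.

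*Proof.* (a) For a cubic map $f$ over $\mathbb F_2$, the sign $(-1)^{f_j(\xi)}$ equals $e^{i\pi Q_j(\xi)}$, where $Q_j$ is the real sum of the monomials of $f_j$. Repeat each output polynomially many times. Then $f(\xi)$ can be decoded from the noisy data with exponentially small error. By Fano's inequality, the information in the repeated outputs is within $0.1$ of $H(f(\xi))$. Apply (11), Theorem 4 and Lemma 2(a).

(b) For hardness, let $\sigma$ be the ReLU function. Two rank-one layers write $\sigma(Mg_i)-\sigma(Mg_i-1)$ into a register. This equals the bit $\mathbf 1\{g_i>0\}$ except with probability $O(1/M)$. One further layer writes the NOR gate $\sigma(1-x-y)$ into a new register, so any circuit can be evaluated. All these registers stay in $[0,1]$. Scale the outputs by a large polynomial factor, and then take $M$ polynomially larger. Fano's inequality and Lemma 2(a) put the EIG within $0.1$ of the circuit's output entropy.

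Conversely, let $F$ be either type of network, with $p$ real outputs and description length $b$. It can be evaluated to any precision in polynomial time, and both $|F(0)|$ and its Lipschitz constant are at most $2^{\mathrm{poly}(b)}$. Put $h=2^{-t}$. Sampling the Gaussian input by its inverse distribution function gives a circuit of size $\mathrm{poly}(b,t)$ with output $X\in h\mathbb Z^p$ such that

$$\mathbb E|X-F(g)|^2\le2^{\mathrm{poly}(b)-ct},\qquad\max|X|\le t\,2^{\mathrm{poly}(b)}.$$

A second circuit samples $Z_h\in h\mathbb Z^p$ from a Gaussian truncated to $[-\sqrt t,\sqrt t]^p$, with one-dimensional cell probabilities accurate to $2^{-4t}$. Let $\widetilde Z$ be $Z_h$ plus an independent uniform point of a grid cell. Then $D_{\rm KL}(\widetilde Z\|Z)\le Cp2^{-ct}$, and $\widetilde Z$ and $Z$ can be coupled with mean square distance of the same order.

The differential entropy of $X+\widetilde Z$ equals $H(X+Z_h)+p\log h$. If $\pi$ is the density of $X+Z$, it also equals

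$$-\mathbb E\log\pi(X+\widetilde Z)-D_{\rm KL}(X+\widetilde Z\,\|\,X+Z).$$

The divergence is at most $Cp2^{-ct}$ by data processing. Moreover, $|\nabla\log\pi(y)|\le|y|+\max|X|$. For $t$ a sufficiently large polynomial in $b$, we conclude that

$$\Big|\,\mathcal I(F(g))-H(X+Z_h)-p\log h+\tfrac p2\log(2\pi e)\Big|\le2^{-b}.$$

The vector $X+Z_h$ is the output of a circuit. Taking independent copies improves a constant-error entropy oracle to any inverse-polynomial accuracy. ∎

By Theorem 6(b), inequality (4) and Lemma 2(a), an SZK oracle suffices to reach $(1-1/e)\mathrm{OPT}-o(1)$ on the instances of Theorem 5. The conclusion of that theorem therefore implies that SZK has no randomized polynomial-time algorithms. Furthermore, $\mathrm{BPP}^{\mathrm{SZK}}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ [26]. Its two tasks thus cannot be NP-hard unless the polynomial hierarchy collapses.

## 5 Conclusions

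For the one-dimensional Helmholtz equation, removing the cost of PDE solves does not by itself make Bayesian OED tractable. Under LWE with polynomial modulus, a design worth order $r$ nats may exist while no efficient algorithm can find one worth $r^\varepsilon$ nats, even with an accurate surrogate. With a fixed Matérn-type prior, frequency selection has approximation exponent exactly $1/2$ under LWE with subexponential modulus. With that prior and one polynomially bounded wavenumber, the greedy guarantee is attainable in polynomial time, up to an additive error.

The hard instances use either a specially constructed prior or exponentially large wavenumbers. They do not show that the two-dimensional examples of [1] are hard. They show that, under these assumptions, a general efficiency guarantee needs hypotheses beyond surrogate accuracy and submodularity. It remains open whether sensor placement is tractable in two dimensions with a stationary prior and a polynomial wavenumber, where the one-sweep argument of Theorem 1 does not apply.
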